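# Remez-type inequalities for sums of ridge functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $R$ be a sum of $n$ ridge functions on the unit ball $\mathbb B^d$, $d>1$, with arbitrary directions and arbitrary square integrable profiles. Let $A$ be a measurable subset of the concentric ball of radius $1/2$, and let $h(A)$ be the largest area of its hyperplane sections. We prove that $\|R\|_{L_2(\mathbb B^d)}\le 2\|R\|_{L_2(\mathbb B^d\setminus A)}$ whenever $h(A)\le c(d)/n$. If $A$ is convex, we show that for all $n$ the logarithm of the best constant in such an inequality has the exact order $\min\{nh(A),(nh(A))^{1/(d-1)}\}$. In particular, a central hole of radius of order $n^{-1/(d-1)}$ can be removed at a bounded cost in $L_2$. We show that this is false in $L_q$ for every $q>2$.

*Keywords:* Ridge functions; Remez inequality; Hyperplane sections; Localized approximation

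## 1. Introduction and the main results

Let $d>1$, and let $\mathbb B^d$ and $\mathbb S^{d-1}$ be the open unit ball and the unit sphere of $\mathbb R^d$. For $1\le q\le\infty$, we denote by $\mathcal R_{n,q}$ the set of all *ridge sums*

$$R(t)=\sum_{k=1}^n r_k(a_k\cdot t),\qquad t\in\mathbb B^d,$$

with directions $a_k\in\mathbb S^{d-1}$ and profiles $r_k\in L_q(-1,1)$. Given a measurable set $A\subset\mathbb B^d$, let $\Lambda_{n,q}(A)$ be the least $\Lambda\in[1,\infty]$ such that

$$\|R\|_{L_q(\mathbb B^d)}\le\Lambda\|R\|_{L_q(\mathbb B^d\setminus A)},\qquad R\in\mathcal R_{n,q}.$$

We also put

$$\kappa_n(A):=\sup_{0\ne R\in\mathcal R_{n,2}}\frac{\|R\|^2_{L_2(A)}}{\|R\|^2_{L_2(\mathbb B^d)}},\qquad\text{so that}\qquad \Lambda_{n,2}(A)=(1-\kappa_n(A))^{-1/2}.$$

For $v\in L_1(\mathbb R^d)$ and $\theta\in\mathbb S^{d-1}$, let $v^\theta(s)$ be the integral of $v$ over the hyperplane $\theta\cdot t=s$. We set

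$$h(v):=\sup_{\theta\in\mathbb S^{d-1}}\|v^\theta\|_{L_\infty(\mathbb R)},\qquad h(A):=h(\chi_A),$$

where $\chi_A$ is the characteristic function of $A$.

The space $\mathcal P_m$ of polynomials of degree $\le m$ is contained in $\mathcal R_{n,q}$ for $n=\binom{m+d-1}{d-1}$ (see [19]). Maiorov [14] showed that, in order, these polynomials approximate the Sobolev class $W_2^r$ in $L_2$ as well as all of $\mathcal R_{n,2}$ does. Konovalov, Leviatan and Maiorov [9] extended this to $W_p^r$ and to its radial subclass. For $p<2$ their proof rests on the Remez-type inequality ([9], Lemma 4)

$$\|P\|_{L_q(\mathbb B^d)}\le c(d,q)\|P\|_{L_q(\mathbb B^d\setminus\frac1{4m}\mathbb B^d)},\qquad P\in\mathcal P_m,\quad 1\le q\le\infty.\tag{1.1}$$

It implies that a narrow bump is far from $\mathcal P_m$. They then pass to ridge sums by a comparison theorem for radial functions in $L_2$, proved by Oskolkov [16] for $d=2$ and in [8] for all $d$. Wang [20] recently used the same two tools to obtain lower bounds for neural networks.

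We ask whether ridge sums themselves satisfy a Remez inequality, and which sets $A$ may be removed.

Remez-type inequalities are known for multivariate polynomials [4], exponential sums [15,3] and sums of shifted Gaussians [7]. Each of these families depends on finitely many parameters. Ridge sums do not, and when directions are close the summands can be arbitrarily large compared with the sum. Related results include the theorem of Chui, Li and Mhaskar [5] that networks with one hidden layer of threshold units do not provide localized approximation, and Logan's uncertainty principle [12] for functions on the disk with $n$ vanishing projections. We know of no earlier sharp estimate of $\Lambda_{n,q}(A)$, even when $A$ is a ball.

In what follows, $c,c_0,c_1,\dots$ are positive constants that depend only on $d$ unless other parameters are shown, and $c$ may change at each occurrence. The relation $X\asymp Y$ means that $X/Y$ lies between two such constants.

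Our first result holds for holes of any shape.

**Theorem 1.** *Let $d>1$ and $n\in\mathbb N$, and let $A\subset\frac12\mathbb B^d$ be a measurable set with $0<\sigma:=nh(A)\le1$. Then*

$$\kappa_n(A)\le c\,\sigma\log(e/\sigma).$$

*In particular, there is $c_0=c_0(d)>0$ such that $h(A)\le c_0/n$ implies*

$$\|R\|_{L_2(\mathbb B^d)}\le2\|R\|_{L_2(\mathbb B^d\setminus A)},\qquad R\in\mathcal R_{n,2}.$$

For convex holes we have two-sided estimates, with no restriction on $nh(A)$.

**Theorem 2.** *Let $d>1$ and $n\in\mathbb N$, and let $A\subset\frac12\mathbb B^d$ be a convex set of positive measure. Then*

$$\log\Lambda_{n,2}(A)\asymp\min\left\{nh(A),\ (nh(A))^{1/(d-1)}\right\}.$$

Thus the order $1/n$ in Theorem 1 is best possible. Also, $h(A)$ cannot be replaced by the volume of $A$, since a central slice of $\frac12\mathbb B^d$, however thin, has $\log\Lambda_{n,2}\asymp n^{1/(d-1)}$. The hole must stay away from the boundary, because a single ridge function can be supported in an arbitrarily small cap.

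For balls, Theorem 2 gives

$$\log\Lambda_{n,2}(\delta\mathbb B^d)\asymp\min\{n\delta^{d-1},\ n^{1/(d-1)}\delta\},\qquad 0<\delta\le1/2.$$

So for $q=2$, inequality (1.1) extends from $\mathcal P_m$ to all sums of $\binom{m+d-1}{d-1}$ ridge functions.

By Theorem 2, the logarithm in Theorem 1 is not needed for convex sets. For general sets it is needed, at least when $d\ge3$.

**Theorem 3.** *Let $d\ge3$ and $0<\sigma\le1$. Then*

$$\sup\left\{\kappa_n(A):\ n\in\mathbb N,\ A\subset\tfrac12\mathbb B^d,\ nh(A)\le\sigma\right\}\asymp\sigma\log(e/\sigma).$$

For $q>2$, ridge sums behave differently from polynomials.

**Theorem 4.** *Let $d>1$, $2<q\le\infty$ and $0<\lambda\le1/2$. Then*

$$\Lambda_{n,q}\left(\lambda n^{-1/(d-1)}\mathbb B^d\right)\to\infty,\qquad n\to\infty.$$

If $f$ vanishes outside $A$, then $|\langle f,R\rangle|\le\kappa_n(A)^{1/2}\|f\|\|R\|$ in $L_2(\mathbb B^d)$, and so $\|f-R\|\ge\|f\|/\Lambda_{n,2}(A)$. Writing $E(f,\mathcal R_{n,2})$ for the distance from $f$ to $\mathcal R_{n,2}$ in this space, we obtain from Theorems 1 and 2:

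**Corollary 5.** *Let $d>1$, and let $f\in L_2(\mathbb B^d)$ vanish outside a measurable set $A\subset\frac12\mathbb B^d$. If $h(A)\le c_0/n$, then $E(f,\mathcal R_{n,2})\ge\frac12\|f\|_{L_2(\mathbb B^d)}$. If $A$ is convex, then for every $n$,*

$$E(f,\mathcal R_{n,2})\ge\exp\left(-c\,(nh(A))^{1/(d-1)}\right)\|f\|_{L_2(\mathbb B^d)}.$$

Applied to a dilate of any smooth bump, radial or not, this recovers the lower bound in Theorem 2 of [9] for $p\le2$.

We do not settle the case $1\le q<2$, the need for the logarithm when $d=2$, or the order of $\log\Lambda_{n,2}(A)$ for nonconvex $A$ with $nh(A)$ large.

## 2. Auxiliary lemmas

Functions on $\mathbb B^d$ are extended by zero, and $\|\cdot\|$ is the norm of $L_2(\mathbb R^d)$. We write $\hat f(\xi)=\int f(t)e^{-i\xi\cdot t}dt$, and define $M(D)f$ to be the function with Fourier transform $M\hat f$. The quantities $\kappa_n(A)$ and $\Lambda_{n,2}(A)$ do not change if we allow complex profiles or pass to the closure of $\mathcal R_{n,2}$, and we do both freely.

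The Fourier transform of a ridge sum on $\mathbb R^d$ is carried by $n$ lines. Eldan and Shamir [6] exploited this with a band-limited weight, which turns the lines into tubes. Such a weight cannot have compact support, and our first lemma provides a local substitute. Its proof combines the orthogonal expansion of ridge functions [13,18] with a dimension count in the spirit of Landau [11].

**Lemma 6.** *Let $a_1,\dots,a_n\in\mathbb S^{d-1}$, and let $V$ be the closure in $L_2(\mathbb B^d)$ of the space of ridge sums with these directions. There is an even continuous function $W:\mathbb R^d\to[0,1]$ such that:*

(a) *$W$ is the Fourier transform of a distribution supported in $\{|t|\le1/8\}$;*

(b) *$W(D)R=R$ on $\frac34\mathbb B^d$ for every $R\in V$;*

(c) *$\displaystyle\int_{\mathbb S^{d-1}}\sup_{\rho\le|s|\le2\rho}|s|^{d-1}W(s\theta)\,d\theta\le cn$ for every $\rho>0$;*

(d) *the integral of $W$ over any ball of radius $\rho>0$ is at most $cn\rho$.*

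**Proof.** Let $\Pi$ be the orthogonal projection onto $V$, and let $\{\phi_j\}$ be an orthonormal basis of $V$. Put $e_\xi(t):=|\mathbb B^d|^{-1/2}e^{i\xi\cdot t}$ for $t\in\mathbb B^d$, and

$$w(\xi):=\|\Pi e_\xi\|^2=|\mathbb B^d|^{-1}\sum_j|\hat\phi_j(\xi)|^2.$$

Then $w$ is continuous and even, $0\le w\le1$, and $w=1$ on the lines $\mathbb Ra_k$. We claim that

$$\int_{|\xi|\le\rho}w(\xi)\,d\xi\le cn\rho,\qquad\rho>0.\tag{2.1}$$

This is clear for $\rho\le1$, so let $\rho>1$. Let $U_j$ be the orthogonal polynomial of degree $j$ for the weight $(1-s^2)^{(d-1)/2}$ on $(-1,1)$. The integral of $P\in\mathcal P_{j-1}$ over the section $\mathbb B^d\cap\{a\cdot t=s\}$, $a\in\mathbb S^{d-1}$, equals this weight times a polynomial in $s$ of degree $<j$. (Check this on monomials, with $a=(1,0,\dots,0)$.) Hence $U_j(a\cdot t)$ is orthogonal to $\mathcal P_{j-1}$, and $V$ is the orthogonal sum of the spaces

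$$V_j:=\operatorname{span}\{U_j(a_k\cdot t):1\le k\le n\},\qquad j\ge0.$$

Let $m:=\lceil2e\rho\rceil$, and let $\Pi_m$ be the projection onto $V_0\oplus\dots\oplus V_{m-1}$. Its rank is at most $nm$, so Plancherel's theorem gives

$$\int_{\mathbb R^d}\|\Pi_me_\xi\|^2d\xi\le cnm.$$

The operator $\Pi-\Pi_m$ annihilates $\mathcal P_{m-1}$. By Taylor's formula,

$$\|(\Pi-\Pi_m)e_\xi\|\le\rho^m/m!\le2^{-m},\qquad|\xi|\le\rho.$$

The integral in (2.1) is therefore at most $cnm+c\rho^d4^{-m}\le cn\rho$, as claimed.

Now define

$$W(\xi):=32\int_{1/32}^{1/16}w(\lambda\xi)\,d\lambda.$$

Each $|\hat\phi_j(\lambda\xi)|^2$ is the Fourier transform of an integrable function supported in $\{|t|\le2\lambda\}$. By bounded convergence, $W=\hat K$ for a distribution $K$ supported in $\{|t|\le1/8\}$. This is (a).

On $\mathbb R^d$ we have $K*e^{i\xi\cdot t}=W(\xi)e^{i\xi\cdot t}$, so (a) gives $W(D)e_\xi=W(\xi)e_\xi$ on $\frac34\mathbb B^d$. Since $W(sa_k)=1$, the functions $e_{sa_k}$ span a dense subspace of $V$, and $W(D)$ is bounded in $L_2$, we obtain (b).

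For $\rho\le s\le2\rho$,

$$s^{d-1}W(s\theta)=32s^{d-2}\int_{s/32}^{s/16}w(u\theta)\,du\le\frac{32^d}{\rho}\int_0^\rho w(u\theta)u^{d-1}du.$$

Together with (2.1), this yields (c). In particular, the integral of $W$ over any sphere centered at the origin is at most $cn$. A ball of radius $\rho$ lies in a spherical shell of width $2\rho$ about the origin, and (d) follows. □

The next lemma is a standard use of the projection-slice theorem.

**Lemma 7.** *Let $0\le v\in L_1(\mathbb R^d)\cap L_\infty(\mathbb R^d)$, let $M$ be bounded and continuous, and put*

$$N(M):=\int_{\mathbb S^{d-1}}\sup_{s\in\mathbb R}|s|^{d-1}|M(s\theta)|^2d\theta.$$

*Then*

$$\int|M(D)f|^2v\,dt\le cN(M)h(v)\|f\|^2,\qquad f\in L_2(\mathbb R^d).$$

**Proof.** Let $\int|g|^2v\,dt=1$, and put $y:=gv\in L_1\cap L_2$. The Cauchy–Schwarz inequality on each hyperplane gives $|y^\theta|^2\le h(v)(|g|^2v)^\theta$. Since $s\mapsto\hat y(s\theta)$ is the Fourier transform of $y^\theta$,

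$$\int_{\mathbb R}|\hat y(s\theta)|^2ds\le2\pi h(v).$$

In polar coordinates we get $\|M\hat y\|^2\le2\pi N(M)h(v)$. Hence

$$\left|\int(M(D)f)\,\bar g\,v\,dt\right|^2\le c\|f\|^2\|M\hat y\|^2\le cN(M)h(v)\|f\|^2,$$

and it remains to take the supremum over $g$. □

Lemmas 6 and 7 control one frequency scale at a time. To add up the scales we use a weighted square function inequality of the kind studied by Wilson [21]. We prove it by the heat flow method (cf. [17]), which gives the dependence on $\alpha$ that we need.

**Lemma 8.** *Let $A$ be bounded and measurable, $F\in L_2(\mathbb R^d)$ and $0<\alpha<1$. Put $u_\tau:=e^{\tau\Delta}F$ and $v_\tau:=e^{\tau\Delta}\chi_A$. Then*

$$\int_A|F|^2dt\le\frac4{1-\alpha}\int_0^\infty\!\!\int_{\mathbb R^d}|\nabla u_\tau|^2v_\tau^\alpha\,dt\,d\tau.$$

**Proof.** We may assume that $F$ is real. Fix $\varepsilon>0$, and put $z:=v_\tau+\varepsilon$ and $J(\tau):=\int u_\tau^2z^\alpha dt$. For $\tau>0$, all derivatives of $u_\tau$ are in $L_2$ and all derivatives of $z$ are bounded. The heat equation and integration by parts give

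$$-J'(\tau)=\int\left(2|X|^2+4\alpha X\cdot Y-\alpha(1-\alpha)|Y|^2\right)z^\alpha dt,$$

where $X:=\nabla u_\tau$ and $Y:=u_\tau\nabla z/z$. Maximizing over $Y$, we see that the bracket is at most

$$\left(2+\frac{4\alpha}{1-\alpha}\right)|X|^2\le\frac4{1-\alpha}|X|^2.$$

Also, $J(\infty)=0$ and $J(0+)=\int F^2(\chi_A+\varepsilon)^\alpha dt\ge\int_AF^2dt$. We integrate in $\tau$ and let $\varepsilon\to0$. Dominated convergence applies because $\int_0^\infty\|\nabla u_\tau\|^2d\tau=\|F\|^2/2$. □

We also need the Logvinenko–Sereda theorem in the following form, which is a special case of Kovrijkine's result ([10], Theorem 3). All boxes have edges parallel to the axes.

**Lemma 9.** *Let $g\in L_2(\mathbb R^d)$ vanish outside a box with edge lengths $b_1,\dots,b_d$. Let a measurable set $S$ fill at least half of every box with edge lengths $l_1,\dots,l_d$. Then*

$$\|\hat g\|\le\exp\Big(c\Big(1+\sum_{j=1}^db_jl_j\Big)\Big)\|\hat g\|_{L_2(S)}.$$

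The last lemma collects two familiar facts, which we use for the lower bounds.

**Lemma 10.** (a) *For each odd $k\in\mathbb N$ there is an even polynomial $\Phi_k$ of degree $k-1$ such that $\Phi_k(s)\ge1/2$ for $|s|\le2/k$, and*

$$|\Phi_k(s)|\le\min\{1,2/(k|s|)\},\qquad|s|\le2.$$

*In particular, $\int_{-2}^2\Phi_k^2\,ds\le8/k$.*

(b) *Let $N_2,\dots,N_d\in\mathbb N$ satisfy $N_2\cdots N_d\le n$. If $r\in L_2(-1,1)$ and $P$ is a polynomial of degree $<N_j$ in each $t_j$, then $r(t_1)P(t_2,\dots,t_d)$ lies in the closure of $\mathcal R_{n,2}$.*

**Proof.** (a) Take $\Phi_k(2\sin\phi):=\sin k\phi/(k\sin\phi)$, $|\phi|\le\pi/2$. The upper bounds are clear. If $|\sin\phi|\le1/k$, then $k|\phi|\le\pi/2$, so the quotient is at least $2/\pi$.

(b) For $s\ne0$ and integers $0\le\beta_j<N_j$, the function

$$e^{ist_1}\prod_{j=2}^d\left(\frac{e^{is\varepsilon t_j}-1}{is\varepsilon}\right)^{\beta_j}$$

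is a ridge sum with directions proportional to $(1,\varepsilon k_2,\dots,\varepsilon k_d)$, $0\le k_j<N_j$. As $\varepsilon\to0$, it tends uniformly on $\mathbb B^d$ to $e^{ist_1}\prod t_j^{\beta_j}$. The set of directions does not depend on $s$ or $\beta$, so finite linear combinations of these limits lie in the closure of $\mathcal R_{n,2}$. The assertion follows, since the functions $e^{ist_1}$, $s\neq0$, span a dense subspace of $L_2(-1,1)$. □

## 3. Proofs

**Proof of Theorem 1.** Let $R\in\mathcal R_{n,2}$, and take $W$ from Lemma 6 for its directions. Then $F:=W(D)R$ equals $R$ on $A$. In the notation of Lemma 8, we have $\nabla u_\tau=M_\tau(D)G_\tau$, where

$$M_\tau(\xi):=W(\xi)(\sqrt\tau|\xi|)^{1/2}e^{-\tau|\xi|^2/2},\qquad \hat G_\tau(\xi):=i\xi(\sqrt\tau|\xi|)^{-1/2}e^{-\tau|\xi|^2/2}\hat R(\xi).$$

Since $\int_0^\infty|\xi|\tau^{-1/2}e^{-\tau|\xi|^2}d\tau=\sqrt\pi$ for $\xi\ne0$,

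$$\int_0^\infty\|G_\tau\|^2d\tau=\sqrt\pi\,\|R\|^2.\tag{3.1}$$

We have $0\le M_\tau\le1$ and $W^2\le W$. Applying Lemma 6(c) with $\rho=2^k/\sqrt\tau$, $k\in\mathbb Z$, we obtain

$$N(M_\tau)\le cn\sum_{k\in\mathbb Z}2^{k+1}e^{-4^k}\le cn.$$

Moreover $h(v_\tau)\le h(A)$, because $v_\tau^\theta$ is the convolution of $\chi_A^\theta$ with a probability density. Hölder's inequality and Lemma 7, applied to each component of $G_\tau$, give

$$\int|\nabla u_\tau|^2v_\tau^\alpha\,dt\le\left(\int|\nabla u_\tau|^2v_\tau\,dt\right)^\alpha\|\nabla u_\tau\|^{2(1-\alpha)}\le c\,\sigma^\alpha\|G_\tau\|^2,$$

with $c$ independent of $\alpha$. By Lemma 8 and (3.1),

$$\int_A|R|^2dt\le\frac{c\,\sigma^\alpha}{1-\alpha}\|R\|^2.$$

Choose $\alpha$ so that $1-\alpha=(2+\log(1/\sigma))^{-1}$. Then $\sigma^\alpha\le e\sigma$, which proves the first assertion. For small $\sigma$ it gives $\kappa_n(A)\le3/4$, which is the second. □

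**Proof of Theorem 2.** Put $\sigma:=nh(A)$. By John's theorem, after a rotation there is a box

$$Q=\{t:|t_j-z_j|<\delta_j,\ 1\le j\le d\},\qquad 0<\delta_1\le\dots\le\delta_d\le1/2,$$

such that $Q\subset A\subset Q^*$, where $Q^*$ is the concentric box enlarged by the factor $2d^{3/2}$. Let $\eta:=\delta_2\cdots\delta_d$. Then

$$h(A)\asymp\eta.$$

Indeed, the sections $t_1=\text{const}$ give the lower bound. For the upper bound, project a section of $Q^*$ with unit normal $\theta$ along an axis $j$ for which $|\theta_j|\ge d^{-1/2}$.

We begin with the upper estimates. Let $R\in\mathcal R_{n,2}$, take $W$ from Lemma 6, and put $g:=R\chi_A$. For $m\ge1$, a box $H$ with edge lengths $m/\delta_1,\dots,m/\delta_d$ has volume $m^d/(\delta_1\eta)$ and diameter at most $\sqrt d\,m/\delta_1$. By Lemma 6(d),

$$\frac1{|H|}\int_HW\,d\xi\le c_1\sigma m^{1-d}.\tag{3.2}$$

Fix $\varphi_0\in C_0^\infty(\mathbb R^d)$ equal to $1$ on $[-2d^{3/2},2d^{3/2}]^d$, and let

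$$\varphi(t):=\varphi_0\left(\frac{t_1-z_1}{\delta_1},\dots,\frac{t_d-z_d}{\delta_d}\right).$$

Then $g=\varphi g$ and $\|\hat\varphi\|_{L_1}=c$, so the Cauchy–Schwarz inequality gives $|\hat g|^2\le c\,|\hat\varphi|*|\hat g|^2$. Tile $\mathbb R^d$ by boxes $H$ with $m=1$. From (3.2) and the rapid decay of $\hat\varphi_0$ we get

$$\int W(\xi)|\hat\varphi(\xi-\zeta)|\,d\xi\le c\sigma,\qquad\zeta\in\mathbb R^d.$$

Hence $\|W(D)g\|^2\le c\int W|\hat g|^2d\xi\le c\sigma\|g\|^2$. By Lemma 6(b),

$$\|g\|^2=\langle W(D)R,g\rangle=\langle R,W(D)g\rangle\le(c\sigma)^{1/2}\|R\|\|g\|.$$

Thus $\kappa_n(A)\le c_2\sigma$, where we may take $c_2\ge1$, and so

$$\log\Lambda_{n,2}(A)\le c_2\sigma\qquad\text{if }\sigma\le1/(2c_2).\tag{3.3}$$

For arbitrary $\sigma$, take $m:=\max\{1,(4c_1\sigma)^{1/(d-1)}\}$. By (3.2), the set $S:=\{W\le1/2\}$ fills at least half of every box $H$. With $T:=1-W(D)$, Lemma 9 gives

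$$\|g\|\le2e^{cm}\|Tg\|.$$

By Lemma 6(a), $Tg$ vanishes outside $\frac34\mathbb B^d$. By Lemma 6(b), $Tg=-T(R-g)$ on $\frac34\mathbb B^d$. Since $T$ is a contraction,

$$\|Tg\|\le\|R-g\|=\|R\|_{L_2(\mathbb B^d\setminus A)}.$$

Therefore $\log\Lambda_{n,2}(A)\le c(1+\sigma^{1/(d-1)})$. Together with (3.3), this proves the upper bound.

We turn to the lower estimates. Choose real numbers $1\le\nu_j\le1/\delta_j$, $2\le j\le d$, with product $\min\{n,1/\eta\}$. Let $k_j$ be the largest odd integer not exceeding $\nu_j$, so that $k_j\ge\nu_j/3$. By Lemma 10, the function

$$f(t):=\chi_{(-\delta_1,\delta_1)}(t_1-z_1)\prod_{j=2}^dp_j(t_j-z_j),\qquad t\in\mathbb B^d,\tag{3.4}$$

with $p_j=\Phi_{k_j}$, lies in the closure of $\mathcal R_{n,2}$ and satisfies

$$\|f\|^2\le c\,\delta_1/(k_2\cdots k_d),\qquad\|f\|^2_{L_2(Q)}\ge c\,\delta_1\eta.$$

It follows that

$$\log\Lambda_{n,2}(A)\ge\kappa_n(A)/2\ge c\min\{\sigma,1\}.\tag{3.5}$$

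Finally, suppose that $m:=\lfloor(n\eta)^{1/(d-1)}/9\rfloor\ge1$. Choose odd integers $k_j\in[8/\delta_j,9/\delta_j]$ and use (3.4) with $p_j=\Phi_{k_j}^m$. Lemma 10(b) applies because $\prod_{j\ge2}(mk_j)\le n$. We have

$$\int_{\delta_j\le|s|\le2}p_j^2\,ds\le2\delta_j16^{-m},\qquad\int_{|s|<\delta_j}p_j^2\,ds\ge\tfrac49\delta_j4^{-m}.$$

Consequently,

$$\|f\|^2_{L_2(\mathbb B^d\setminus A)}\le\left((1+5\cdot4^{-m})^{d-1}-1\right)\|f\|^2_{L_2(Q)}\le c\,4^{-m}\|f\|^2,$$

and $\log\Lambda_{n,2}(A)\ge m\log2-c$. This gives the lower bound when $\sigma$ exceeds a constant depending on $d$, and (3.5) gives it for the remaining $\sigma$. □

**Proof of Theorem 3.** The upper bound follows from Theorem 1. For the lower bound, it suffices to find for each $L\in\mathbb N$ a number $n$ and a set $A\subset\frac12\mathbb B^d$ such that

$$nh(A)\le c_35^{-L},\qquad\kappa_n(A)\ge c_4L5^{-L}.\tag{3.6}$$

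One then takes the least $L\in\mathbb N$ with $c_35^{-L}\le\sigma$. We will construct one set of nearly equal directions that produces $L$ different polynomial spaces at $L$ different frequencies. Write $x:=t_1$ and $y=(y_1,y_2):=(t_2,t_3)$, and put

$$n:=9\cdot25^L,\qquad\mu:=125^{-L},\qquad k_l:=5^{L+l},\qquad k_l':=5^{L-l},\qquad1\le l\le L.$$

*Step 1: the function and the set.* The odd polynomial $\Psi_l(s):=k_ls\,\Phi_{k_l}(s)^2$ has degree $<2k_l$. By Lemma 10(a), $\int_{-2}^2\Psi_l^2ds\le32/k_l$, and $\Psi_l(s)\ge1/8$ when $1/2\le k_ls\le2$. For $\omega\in\{-1,1\}^L$ put $\gamma_l(\omega):=\sum_{j\le l}\omega_j/k_j$, with $\gamma_0=0$, and

$$F(\omega,y):=\sum_{l=1}^L\omega_l\,\Psi_l(y_1-\gamma_{l-1}(\omega))\,\Phi_{k_l'}(y_2).$$

The summands are orthogonal as functions of $\omega$, so

$$2^{-L}\sum_\omega\int_{[-1,1]^2}F(\omega,y)^2dy\le256\,L\,25^{-L}.\tag{3.7}$$

The rectangle

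$$C_\omega:=\{y:|y_1-\gamma_L(\omega)|\le1/(4k_L),\ |y_2|\le5^{-L}\}\subset[-\tfrac15,\tfrac15]^2$$

has area $\mu$. On it, $|y_1-\gamma_{l-1}(\omega)-\omega_l/k_l|\le1/(4k_l)$ for every $l$. Hence

$$F(\omega,y)\ge L/16,\qquad y\in C_\omega.\tag{3.8}$$

Let $\rho_l:=1/(25^l-1)$ and $T_l:=\varepsilon^{\rho_l-1}$. Here $\varepsilon=2^{-K}\to0$, with $K$ running through the common multiples of the numbers $25^l-1$, $1\le l\le L$. The $T_l$ are increasing powers of $2$, and $T_1\to\infty$ and $T_{l+1}/T_l\to\infty$.

Put $\omega_l(x):=(-1)^{\lfloor2T_lx\rfloor}$. The vector $(\omega_l(x),\dots,\omega_L(x))$ has period $1/T_l$, and takes all its possible values on equal portions of a period. Define

$$f_\varepsilon(t):=\chi_{[0,\mu]}(x)F(\omega(x),y),\qquad t\in\mathbb B^d,$$

$$A_\varepsilon:=\{t:0\le x\le\mu,\ y\in C_{\omega(x)},\ |t_j|\le1/(4d)\text{ for }j\ge4\}\subset\tfrac12\mathbb B^d.$$

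Once $1/T_1\le\mu$, (3.7) and (3.8) yield

$$\|f_\varepsilon\|^2\le c\mu L25^{-L},\qquad\|f_\varepsilon\|^2_{L_2(A_\varepsilon)}\ge c\mu^2L^2.\tag{3.9}$$

*Step 2: $f_\varepsilon$ is close to a ridge sum.* We use a weighted form of the passage from exponentials to polynomials studied by de Boor and Ron [2]. The set

$$D_l:=\{\beta\in\mathbb Z_+^2:\beta_1+25^l\beta_2<3k_l\}$$

has at most $9k_lk_l'=n$ elements. It contains the exponents of all monomials $y^\beta$ in the $l$th summand of $F$.

Choose $b_1,\dots,b_n\in\mathbb R^2$ so that for every $l$ the matrix $(b_j^\beta)_{\beta\in D_l,\,j\le n}$ has rank $\#D_l$. Each of these $L$ conditions holds outside a proper algebraic subset of $\mathbb R^{2n}$, so such points exist. Let $V_\varepsilon\subset\mathcal R_{n,2}$ be the space of ridge sums in the variables $x+\varepsilon b_{j1}y_1+\varepsilon^2b_{j2}y_2$, $1\le j\le n$.

Fix $l$ and $\beta\in D_l$. Choose numbers $\lambda_j$ such that $\sum_j\lambda_jb_j^{\nu}$ equals $1$ for $\nu=\beta$ and $0$ for all other $\nu\in D_l$. Then $V_\varepsilon$ contains

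$$\sum_j\lambda_je^{is(x+\varepsilon b_{j1}y_1+\varepsilon^2b_{j2}y_2)}=e^{isx}\sum_{\nu\in\mathbb Z_+^2}\frac{(is/T_l)^{\nu_1+\nu_2}}{\nu!}\,\varepsilon^{\rho_l(\nu_1+25^l\nu_2)}\,y^\nu\sum_j\lambda_jb_j^\nu.$$

Apart from $\nu=\beta$, only terms with $\nu\notin D_l$ remain, and these carry strictly higher powers of $\varepsilon$. Suppose that $s=s(\varepsilon)$ is real and $s/T_l$ tends to a finite nonzero limit. Dividing by the coefficient of $y^\beta$, we see that

$$\operatorname{dist}(e^{isx}y^\beta,V_\varepsilon)\to0\quad\text{in }L_2(\mathbb B^d).\tag{3.10}$$

The function $f_\varepsilon$ is a linear combination, with coefficients independent of $\varepsilon$, of the functions

$$\chi_{[0,\mu]}(x)\,\omega_l(x)\prod_{j\in J}\omega_j(x)\;y^\beta,\qquad J\subset\{1,\dots,l-1\},\quad\beta\in D_l.$$

Replace each factor depending on $x$ by its Fejér mean of a fixed high order, using the period $2$ for $\chi_{[0,\mu]}$ and the period $1/T_j$ for $\omega_j$. All factors stay bounded by $1$, so the error in $L_2$ is as small as we wish, uniformly in $\varepsilon$.

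The result is a fixed linear combination of functions $e^{isx}y^\beta$ with $s=\pi m_0+2\pi\sum_{j\le l}m_jT_j$, where the $m_j$ are fixed integers. We have $m_l\ne0$, because $\omega_l$ has mean zero. By (3.10), $\operatorname{dist}(f_\varepsilon,V_\varepsilon)\to0$. Together with (3.9), this gives for small $\varepsilon$

$$\kappa_n(A_\varepsilon)\ge cL\mu25^L=cL5^{-L}.$$

*Step 3: the sections of $A_\varepsilon$.* We show that $h(A_\varepsilon)\le c\mu$ for small $\varepsilon$. Project a section along the axis of the largest component of its normal. If this is not the $x$-axis, the bound follows from $0\le x\le\mu$. Otherwise, after fixing $t_4,\dots,t_d$, it suffices to prove that

$$Y:=\{y\in\mathbb R^2:y\in C_{\omega(\ell(y))}\}$$

has area at most $12\mu$ for every affine function $\ell$.

Let $l\in\{0,\dots,L\}$ be the number of indices $j$ with $T_j|\nabla\ell|\le1$. If $l\ge1$, then $\ell$ maps $[-\frac15,\frac15]^2$ into an interval of length $1/T_l$, on which $(\omega_1,\dots,\omega_l)$ takes at most three values. Thus at most $3\cdot2^{L-l}$ rectangles $C_\omega$ contribute to $Y$, and this also holds for $l=0$. If $l\ge L-1$, we are done.

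Otherwise, one partial derivative of $\ell$ exceeds $1/(2T_{l+1})$ in absolute value. The sides of $C_\omega$ are at least $25^{-L}/2$. So along each chord of $C_\omega$ in the corresponding direction, $\ell$ runs over an interval of length at least

$$25^{-L}/(4T_{l+1})\ge1/T_{l+2},$$

provided $\varepsilon$ is small in terms of $L$ alone. On such an interval, $(\omega_{l+2},\dots,\omega_L)$ takes a prescribed value on a portion at most $2\cdot2^{-(L-l-1)}$. Hence

$$|Y|\le3\cdot2^{L-l}\cdot2\cdot2^{-(L-l-1)}\mu=12\mu.$$

Since $n\mu=9\cdot5^{-L}$, this proves (3.6). □

**Proof of Theorem 4.** We choose the directions at random, as in the Maurey–Barron argument [1]. Fix a real radial function $\varphi\in C_0^\infty(\mathbb B^d)$ with $\varphi(0)=1$. Fourier inversion in polar coordinates gives

$$\varphi(t)=\mathbb E\,\psi(a\cdot t),$$

where $a$ is uniformly distributed on $\mathbb S^{d-1}$ and $\hat\psi(s)=c|s|^{d-1}\hat\varphi(s,0,\dots,0)$. The function $\psi$ is real, bounded, Lipschitz and square integrable. Hence $\psi\in L_q(\mathbb R)$ for all $q\ge2$.

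Let $\delta:=\lambda n^{-1/(d-1)}$. For independent copies $a_1,\dots,a_n$ of $a$, put

$$R(t):=\frac1n\sum_{k=1}^n\psi(a_k\cdot t/\delta),\qquad g(t):=R(t)-\varphi(t/\delta).$$

Outside $\delta\mathbb B^d$ we have $R=g$, so

$$\|\varphi(\cdot/\delta)\|_{L_q(\mathbb B^d)}\le\|R\|_{L_q(\mathbb B^d)}+\|g\|_{L_q(\mathbb B^d)}\le2\Lambda_{n,q}(\delta\mathbb B^d)\|g\|_{L_q(\mathbb B^d)}.\tag{3.11}$$

Let $2<q<\infty$. By the Marcinkiewicz–Zygmund inequality,

$$\mathbb E|g(t)|^q\le c(q)\,n^{-q/2}\,\mathbb E|\psi(a\cdot t/\delta)|^q.$$

Integrating over $\mathbb B^d$, we find directions for which

$$\|g\|^q_{L_q(\mathbb B^d)}\le c(d,q)\,n^{-q/2}\delta.\tag{3.12}$$

The left-hand side of (3.11) equals $c(d,q)\delta^{d/q}$. Therefore

$$\Lambda_{n,q}(\delta\mathbb B^d)\ge c(d,q)\,n^{1/2}\delta^{(d-1)/q}=c(d,q,\lambda)\,n^{1/2-1/q}\to\infty.$$

For $q=\infty$, take directions for which (3.12) holds with exponent $4$, and let $M:=\|g\|_{L_\infty(\mathbb B^d)}\le c$. The Lipschitz constant of $g$ is at most $c/\delta$, so $|g|\ge M/2$ on a subset of $\mathbb B^d$ of measure at least $c(M\delta)^d$. Thus

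$$M^{d+4}\le cn^{-2}\delta^{1-d}=c(d,\lambda)/n.$$

So $M\to0$, while the left-hand side of (3.11) is at least $1$. This proves the theorem. □

## References

[1] A.R. Barron, Universal approximation bounds for superpositions of a sigmoidal function, IEEE Transactions on Information Theory 39 (1993) 930–945.

[2] C. de Boor, A. Ron, On multivariate polynomial interpolation, Constructive Approximation 6 (1990) 287–302.

[3] P. Borwein, T. Erdélyi, Pointwise Remez- and Nikolskii-type inequalities for exponential sums, Mathematische Annalen 316 (2000) 39–60.

[4] Yu.A. Brudnyi, M.I. Ganzburg, On an extremal problem for polynomials in $n$ variables, Mathematics of the USSR-Izvestiya 7 (1973) 345–356.

[5] C.K. Chui, X. Li, H.N. Mhaskar, Neural networks for localized approximation, Mathematics of Computation 63 (1994) 607–623.

[6] R. Eldan, O. Shamir, The power of depth for feedforward neural networks, in: Conference on Learning Theory, 2016, pp. 907–940.

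[7] T. Erdélyi, The Remez inequality for linear combinations of shifted Gaussians, Mathematical Proceedings of the Cambridge Philosophical Society 146 (2009) 523–530.

[8] V.N. Konovalov, D. Leviatan, V.E. Maiorov, Approximation by polynomials and ridge functions of classes of $s$-monotone radial functions, Journal of Approximation Theory 152 (2008) 20–51.

[9] V.N. Konovalov, D. Leviatan, V.E. Maiorov, Approximation of Sobolev classes by polynomials and ridge functions, Journal of Approximation Theory 159 (2009) 97–108.

[10] O. Kovrijkine, Some results related to the Logvinenko–Sereda theorem, Proceedings of the American Mathematical Society 129 (2001) 3037–3047. Theorem numbering as in arXiv:math/0012186.

[11] H.J. Landau, Necessary density conditions for sampling and interpolation of certain entire functions, Acta Mathematica 117 (1967) 37–52.

[12] B.F. Logan, The uncertainty principle in reconstructing functions from projections, Duke Mathematical Journal 42 (1975) 661–706.

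[13] B.F. Logan, L.A. Shepp, Optimal reconstruction of a function from its projections, Duke Mathematical Journal 42 (1975) 645–659.

[14] V.E. Maiorov, On best approximation by ridge functions, Journal of Approximation Theory 99 (1999) 68–94.

[15] F.L. Nazarov, Local estimates for exponential polynomials and their applications to inequalities of the uncertainty principle type, St. Petersburg Mathematical Journal 5 (1994) 663–717.

[16] K.I. Oskolkov, Ridge approximation, Chebyshev–Fourier analysis and optimal quadrature formulas, Proceedings of the Steklov Institute of Mathematics 219 (1997) 265–280.

[17] S. Petermichl, A. Volberg, Heating of the Ahlfors–Beurling operator: weakly quasiregular maps on the plane are quasiregular, Duke Mathematical Journal 112 (2002) 281–305.

[18] P.P. Petrushev, Approximation by ridge functions and neural networks, SIAM Journal on Mathematical Analysis 30 (1998) 155–189.

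[19] A. Pinkus, Approximation theory of the MLP model in neural networks, Acta Numerica 8 (1999) 143–195.

[20] Y. Wang, Sharp approximation rates for shallow ReLU neural networks on critical Besov classes, arXiv:2609.06418, 2026.

[21] M. Wilson, Weighted Littlewood–Paley Theory and Exponential-Square Integrability, Lecture Notes in Mathematics, vol. 1924, Springer, Berlin, 2008.
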